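# A short proof of strong convergence to the minimum norm solution of hierarchical fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S,T_1,T_2,\dots$ be nonexpansive self-mappings of a bounded closed convex subset of a real Hilbert space, with $F=\bigcap_{k=1}^\infty Fix(T_k)\neq\emptyset$. Under a linear error bound and conditions on the parameters, He and Guo proved that two explicit algorithms converge strongly to the minimum norm solution of the problem

$$\text{Find } x^*\in F \text{ such that } \langle (I-S)x^*,x^*-x\rangle\le 0,\quad \forall x\in F.$$

We give a short self-contained proof of their main theorem, with the same error bound and weaker conditions on the parameters. Once the iterates are projected onto $F$, a single inequality both locates the weak cluster points and gives strong convergence. Their theorem on the second algorithm follows by comparing it with the first.

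**Key–Words:** Hierarchical fixed point, Nonexpansive mapping, Error bound, Minimum norm, Strong convergence

## 1 Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Hilbert space $H$. The mappings $S,T_1,T_2,\ldots:C\to C$ are nonexpansive, that is, 1-Lipschitz, and

$$F=\bigcap_{k=1}^\infty Fix(T_k)\ne\emptyset .$$

The mapping $f:C\to H$ is an $\alpha$-contraction, that is, $\alpha$-Lipschitz with $\alpha\in[0,1)$. The hierarchical fixed point problem asks for a point of the set

$$\Omega=\{z\in F:\ \langle Sz-z,\,x-z\rangle\le0,\ \ \forall x\in F\}. \tag{1}$$

One such point is selected by the variational inequality

$$x^*\in\Omega,\qquad \langle (I-f)x^*,\,x-x^*\rangle\ge0,\quad\forall x\in\Omega. \tag{2}$$

For $f=0$ it is the element of $\Omega$ of minimum norm.

For a single mapping $T$, iterative methods for (1) were studied by Maingé and Moudafi [1] and by Marino and Xu [2]. Yao, Chen and Xu [3] gave schemes for the minimum norm solution, and Ceng, Ansari and Yao [4] considered related three-level problems. Yao and Chen [5] treated infinite families by means of $W$-mappings. He and Guo [6] used instead the averages

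$$L_n=\frac1{\sigma_n}\sum_{k=1}^n\omega_kT_k,\qquad \sigma_n=\sum_{k=1}^n\omega_k, \tag{3}$$

where $\omega_k>0$ and $\sum_{k=1}^\infty\omega_k=1$. Their algorithms are

$$x_{n+1}=P_C\big[\beta_n(\alpha_nf(x_n)+(1-\alpha_n)Sx_n)+(1-\beta_n)L_nx_n\big] \tag{4}$$

and

$$x_{n+1}=\alpha_nSx_n+(1-\alpha_n)L_nP_C\big[\beta_nf(x_n)+(1-\beta_n)x_n\big]. \tag{5}$$

They proved that both converge strongly to the solution of (2), provided that the parameters decay suitably and the $L_n$ satisfy an error bound of the type introduced by Senter and Dotson [7]. See [6, Theorems 7 and 10], restated below as Corollary 5 and Theorem 8.

Each of the two proofs in [6] has six steps. Weak cluster points are placed in $F$ using the limit mapping $\sum_k\omega_kT_k$, a description of its fixed points, uniform convergence and the demiclosedness principle. They are placed in $\Omega$ by a monotonicity computation. The error bound and a separate distance inequality then give convergence. Shafiei, Kungurtsev and Mareček [8] analyse the same kind of recursion in finite dimensions with one inner mapping. They also use one argument for the cluster points (their Lemma 9) and another for the distance to the limit (their Lemma 11).

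We apply the error bound at the start and work with the projections $q_n=P_Fx_n$. These lie in $F$, so neither the limit mapping nor demiclosedness is needed. We then prove one inequality, (9), for every point of $F$, and read it at two scales. At the scale of the weight of $S$, it places the weak cluster points in $\Omega$, so the monotonicity computation is unnecessary. At the smaller scale of the weight of $f$, it gives strong convergence. Algorithm (5) is reduced to this result and needs no analysis of its own.

The individual tools are known. Estimating $\|x_{n+1}-x_n\|$ relative to the weight of $S$ is standard (see [6] and [8, Lemma 8]). Inequality (9) is the usual viscosity estimate (see [9] and [8, Lemma 11]) with $q_n$ in place of the iterate. Lemmas 2 and 3 are classical, and we include their proofs. Our contribution is the shorter route through these tools.

Our notation is as follows.

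- $P_K$ is the metric projection onto a nonempty closed convex set $K$, and $d(x,K)=\|x-P_Kx\|$.
- For vectors, $O(\cdot)$ and $o(\cdot)$ refer to the norm as $n\to\infty$. The boundedness of $C$ and $f(C)$ is used without further mention.
- Iterations start from an arbitrary $x_1\in C$.

## 2 Preliminaries

We use the following textbook facts [10]. Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. The projection $P_K$ is nonexpansive, and a point $z\in K$ equals $P_Kx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in K$.

Each $L_n$ is a nonexpansive self-mapping of $C$ that fixes every point of $F$. Since $L_n-L_{n-1}=\frac{\omega_n}{\sigma_n}(T_n-L_{n-1})$ and $\sigma_n\ge\omega_1$, we have

$$\sup_{x\in C}\|L_nx-L_{n-1}x\|=O(\omega_n). \tag{6}$$

**Lemma 1** *The sets $F$ and $\Omega$ are closed and convex. If $\Omega\neq\emptyset$, then (2) has exactly one solution, which is $P_\Omega0$ when $f=0$.*

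**Proof:** Let $T:C\to C$ be nonexpansive. Then $Fix(T)$ is closed. If $z$ lies on the segment between fixed points $p$ and $q$, then $\|Tz-p\|\le\|z-p\|$ and $\|Tz-q\|\le\|z-q\|$, which forces $Tz=z$. So $Fix(T)$ is convex. This applies to each $T_k$, and then to $\Omega=Fix(P_FS)$. Finally, (2) says that $x^*$ is a fixed point of the contraction $P_\Omega f$ of $\Omega$. □

**Lemma 2** (Minty [11]) *If $z\in F$ and $\langle Su-u,z-u\rangle\ge0$ for all $u\in F$, then $z\in\Omega$.*

**Proof:** For $x\in F$ and $0<\lambda<1$, take $u=z+\lambda(x-z)$. This gives $\langle Su-u,x-z\rangle\le0$. Let $\lambda\to0$. □

**Lemma 3** (Xu [12]) *Let $a_n\ge0$, $c_n\in(0,1]$, $\sum c_n=\infty$ and $\limsup b_n\le0$. If $a_{n+1}\le(1-c_n)a_n+c_nb_n$ for all large $n$, then $a_n\to0$.*

**Proof:** Given $\varepsilon>0$, we have $(a_{n+1}-\varepsilon)^+\le(1-c_n)(a_n-\varepsilon)^+$ for all large $n$. Since $1-c_n\le e^{-c_n}$ and $\sum c_n=\infty$, it follows that $(a_n-\varepsilon)^+\to0$. □

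## 3 Main result

Writing $s_n$ for the weight of $S$ and $t_n$ for the weight of $f$, algorithm (4) takes the form

$$x_{n+1}=P_CG_nx_n,\qquad G_n=s_nS+t_nf+(1-s_n-t_n)L_n. \tag{7}$$

**Theorem 4** *Let $C$ be a nonempty bounded closed convex subset of $H$, let $f:C\to H$ be an $\alpha$-contraction, and let $S,T_1,T_2,\ldots:C\to C$ be nonexpansive with $F\ne\emptyset$. Define $L_n$ by (3). Let $s_n,t_n>0$ with $s_n+t_n\le1$, and assume that*

*(B1) $t_n=o(s_n)$, $\ s_n^2=o(t_n)$ and $\sum t_n=\infty$;*

*(B2) $|s_n-s_{n-1}|+|t_n-t_{n-1}|+\omega_n=o(s_nt_n)$;*

*(B3) for some $\gamma>0$, we have $\|x-L_nx\|\ge\gamma\, d(x,F)$ for all $x\in C$ and all large $n$.*

*Then $\Omega\ne\emptyset$, and the sequence (7) converges strongly to the unique solution $x^*$ of (2). If $f=0$, the limit is the minimum norm element of $\Omega$.*

**Proof:** Put $\kappa=1-\alpha$ and $q_n=P_Fx_n$. The mapping $G_n$ is a $(1-\kappa t_n)$-contraction. The proof has three steps.

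**Step 1.** We show that

$$x_{n+1}-x_n=o(s_n)\qquad\text{and}\qquad G_nx_n-q_n=O(s_n). \tag{8}$$

By (6) and (B2), the difference

$$G_n-G_{n-1}=(s_n-s_{n-1})(S-L_{n-1})+(t_n-t_{n-1})(f-L_{n-1})+(1-s_n-t_n)(L_n-L_{n-1})$$

is $o(s_nt_n)$ uniformly on $C$. Hence

$$\|x_{n+1}-x_n\|\le(1-\kappa t_n)\|x_n-x_{n-1}\|+o(s_nt_n).$$

By (B2), $s_{n-1}/s_n\le1+\kappa t_n/2$ for large $n$. Dividing by $s_n$ therefore gives

$$\frac{\|x_{n+1}-x_n\|}{s_n}\le\Big(1-\frac{\kappa t_n}2\Big)\frac{\|x_n-x_{n-1}\|}{s_{n-1}}+o(t_n),$$

and Lemma 3 proves the first claim.

Since $L_nx_n\in C$, we have $\|x_{n+1}-L_nx_n\|\le\|G_nx_n-L_nx_n\|=O(s_n)$. So $L_nx_n-x_n=O(s_n)$, and (B3) gives $x_n-q_n=O(s_n)$. Adding $G_nx_n-L_nx_n$, $L_nx_n-x_n$ and $x_n-q_n$ proves the second claim.

**Step 2.** We show that, for every $u\in F$,

$$\begin{aligned}\|x_{n+1}-u\|^2\le{}&(1-\kappa t_n)\|x_n-u\|^2+2s_n\langle Su-u,\,q_n-u\rangle\\&+2t_n\langle f(u)-u,\,q_n-u\rangle+o(t_n).\end{aligned} \tag{9}$$

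The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives

$$\|x_{n+1}-u\|^2\le\|G_nx_n-u\|^2\le\|G_nx_n-G_nu\|^2+2\langle G_nu-u,\,G_nx_n-u\rangle .$$

The first term on the right is at most $(1-\kappa t_n)\|x_n-u\|^2$. In the second,

$$G_nu-u=s_n(Su-u)+t_n(f(u)-u)=O(s_n).$$

By (8), replacing $G_nx_n$ there by $q_n$ costs $O(s_n^2)=o(t_n)$. This proves (9).

**Step 3.** We read (9) at the scales $s_n$ and $t_n$.

Fix $u\in F$ and divide (9) by $s_n$. We have $t_n=o(s_n)$, and $\|x_{n+1}-u\|^2-\|x_n-u\|^2=o(s_n)$ by (8). What remains is

$$\liminf_{n\to\infty}\,\langle Su-u,\,q_n-u\rangle\ge0 .$$

The bounded sequence $\{q_n\}$ lies in $F$, so it has weak cluster points and they lie in $F$. By Lemma 2 they all lie in $\Omega$. In particular $\Omega\neq\emptyset$, and Lemma 1 provides $x^*$.

Now take $u=x^*$ in (9). The term with $s_n$ is nonpositive by (1), because $x^*\in\Omega$ and $q_n\in F$. Thus

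$$\|x_{n+1}-x^*\|^2\le(1-\kappa t_n)\|x_n-x^*\|^2+t_n\big[2\langle f(x^*)-x^*,\,q_n-x^*\rangle+o(1)\big].$$

Every weak cluster point of $\{q_n\}$ lies in $\Omega$, so (2) shows that the bracket has upper limit at most $0$. By Lemma 3, $x_n\to x^*$. □

The main theorem of He and Guo is a special case.

**Corollary 5** ([6, Theorem 7]) *Let $C,f,S,T_k,L_n$ be as in Theorem 4, and let $\alpha_n,\beta_n\in(0,1)$. Assume the error bound (B3), which is condition (C3) of [6], together with*

*(C1) $\ \alpha_n,\ \ \dfrac{\beta_n}{\alpha_n},\ \ \dfrac{\alpha_n\beta_n-\alpha_{n-1}\beta_{n-1}}{\alpha_n\beta_n^2},\ \ \dfrac1{\alpha_n\beta_n}\Big(\dfrac1{\beta_n}-\dfrac1{\beta_{n-1}}\Big),\ \ \dfrac{\omega_n}{\alpha_n\beta_n^2}\ $ all tend to $0$;*

*(C2) $\ \sum\alpha_n\beta_n=\infty$.*

*Then the sequence (4) converges strongly to the unique solution of (2). If $f=0$, the limit is the minimum norm element of $\Omega$.*

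**Proof:** Take $t_n=\alpha_n\beta_n$ and $s_n=\beta_n-t_n$, so that (4) is (7). Since $s_n/\beta_n\to1$, condition (B1) follows from the first two limits in (C1) and from (C2). Condition (B2) follows from the last three limits, because

$$|\beta_n-\beta_{n-1}|\le\beta_n\Big|\frac1{\beta_n}-\frac1{\beta_{n-1}}\Big|=o(\alpha_n\beta_n^2).\qquad\square$$

**Remark 6** Conditions (B1) and (B2) are strictly weaker than (C1) and (C2). Take $\alpha_n=(n+1)^{-a}$, $\beta_n=(n+1)^{-b}$ and $\omega_n=2^{-n}$, with $0<a<b$. Then (C1) requires $a+2b<1$, whereas (B1) and (B2) hold whenever $a+b<1$. A condition like (B2) appears in [8, Assumption 4]. In [8, Lemma 8(b)] it is supplemented by a bound on the differences of the reciprocal weights, which Step 1 does not need.

**Remark 7** The proof of Theorem 4 uses (B3) only at the iterates. It uses the form (3) of $L_n$ only through (6) and the fact that $L_n$ is a nonexpansive self-mapping of $C$ fixing $F$ pointwise.

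We turn to algorithm (5). Its inner points $P_C[\beta_nf(x_n)+(1-\beta_n)x_n]$ stay asymptotically close to an orbit of (7). Comparing two orbits in this way is a known device for viscosity methods (Suzuki [13]). Passing to the inner points is also how Cheval, Kohlenbach and Leuştean [14] relate the modified Halpern and Tikhonov–Mann iterations.

**Theorem 8** ([6, Theorem 10]) *Let $C,f,S,T_k,L_n$ be as in Theorem 4, and let $\alpha_n,\beta_n\in(0,1)$. Assume the error bound (B3), together with*

*(A1) $\ \alpha_n,\ \ \dfrac{\beta_n}{\alpha_n},\ \ \dfrac{\alpha_n^2}{\beta_n},\ \ \dfrac{\beta_n-\beta_{n-1}}{\alpha_n\beta_n},\ \ \dfrac1{\beta_n}\Big(\dfrac1{\alpha_n}-\dfrac1{\alpha_{n-1}}\Big),\ \ \dfrac{\omega_n}{\alpha_n\beta_n}\ $ all tend to $0$;*

*(A2) $\ \sum\beta_n=\infty$.*

*Then the sequence (5) converges strongly to the unique solution $x^*$ of (2). If $f=0$, the limit is the minimum norm element of $\Omega$.*

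**Proof:** Put $s_n=\alpha_n$ and $t_n=\beta_n$ for large $n$, and choose the finitely many earlier terms positive with $s_n+t_n\le1$. Conditions (B1) and (B2) hold, since $|\alpha_n-\alpha_{n-1}|\le\alpha_n|1/\alpha_n-1/\alpha_{n-1}|=o(\alpha_n\beta_n)$. By Theorem 4, any sequence $z_{n+1}=P_CG_nz_n$ in $C$ converges strongly to $x^*$. Fix one.

Let $\{x_n\}$ be given by (5). For large $n$, put

$$y_n=x_n+t_n(f(x_n)-x_n),\qquad w_n=P_Cy_n .$$

Then $w_n-x_n=O(t_n)$, and so

$$x_{n+1}=s_nSw_n+(1-s_n)L_nw_n+o(t_n).$$

In particular $x_{n+1}-L_nw_n\to0$. Also $t_{n+1}/t_n\to1$ by (B2). Hence

$$y_{n+1}=x_{n+1}+t_n\big(f(L_nw_n)-L_nw_n\big)+o(t_n)=\widetilde G_nw_n+o(t_n),$$

where

$$\widetilde G_n=s_nS+t_n\,f\circ L_n+(1-s_n-t_n)L_n$$

is a $(1-\kappa t_n)$-contraction, with $\kappa=1-\alpha$. Since $\|L_nz_n-z_n\|\le2\|z_n-x^*\|\to0$, we also have $G_nz_n=\widetilde G_nz_n+o(t_n)$. Therefore

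$$\|w_{n+1}-z_{n+1}\|\le\|y_{n+1}-G_nz_n\|\le(1-\kappa t_n)\|w_n-z_n\|+o(t_n).$$

Lemma 3 gives $w_n-z_n\to0$, and so $x_n\to x^*$. □
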